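# Sparse Smooth Projection Operators for Discrete Parameter Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient based simulation optimization over an integer grid rounds a continuous iterate at random, so that the extended objective is smooth. The generalized projection operator of Prasad et al. [2012] is designed to do this with little randomization. We ask how little is possible among all operators that round each of $N$ components to its floor or ceiling. Suppose that the extension of every cost bounded by one must have gradient norm at most $\Lambda$, where $\Lambda$ exceeds an absolute constant. We show that the least entropy of the rounded point, averaged over the parameter box, is $\log_2(1+N/\Lambda^2)+O(1)$ bits. Componentwise operators, including the generalized one, need $\Omega(N/\Lambda)$ bits. A dimension-free gradient bound can be attained with $O(N)$ possible outputs at every parameter, and $N+1$ are necessary. For fixed $r\ge3$, dimension-free bounds on the first $r$ derivatives take $\Theta(N^{r/2})$ outputs. For $r=2$ we place the answer between $N+1$ and $O(N\log^5N)$. The constructions are existence proofs and are not claimed to be computationally efficient.

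**Keywords:** Discrete parameter optimization, generalized projection, randomized rounding, partitions of unity, lower bounds

## 1 Introduction

Staffing levels are integers, while stochastic gradient algorithms move in a continuum. The two are reconciled by a *projection operator*, which turns the current iterate into a configuration that can be simulated. Rounding to the nearest grid point makes the dynamics discontinuous in the iterate. Rounding every component at random can restore smoothness, but spreads the outcome over $2^N$ configurations.

The staffing algorithms of Prasad et al. [2012] use a compromise, called the generalized projection operator. A component is randomized only when it is within $\zeta$ of a half-integer. The smoothness is used in their convergence analysis, which assumes a bounded second derivative, and a small $\zeta$ is meant to keep the randomization light. This raises two questions.

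- Decreasing $\zeta$ reduces the randomization and increases the derivatives. What is the best exchange between the two, over all operators?
- If the derivative bounds must not grow with the number of shifts and skill levels, how many configurations must an operator choose between?

We show that the componentwise design is exponentially far from optimal on both counts. With a dimension-free gradient bound it uses $\Omega(N)$ random bits and up to $2^N$ configurations. The optimum is $\log_2N+O(1)$ bits and $\Theta(N)$ configurations. We also find the optimal average cost for every gradient bound above an absolute constant, and the optimal number of configurations for $r\ge3$ dimension-free derivatives. For $r=2$ our bounds differ by a factor $O(\log^5N)$, that is, by $O(\log\log N)$ bits.

## 2 Literature Survey

### 2.1 Discrete Parameter Optimization

Bhatnagar et al. [2011] use a fully randomized projection, and Prasad et al. [2012] use the generalized one. Both round the components independently. Simplex interpolation, used for instance by Wang et al. [2013], involves only $N+1$ grid points. It is not differentiable, however, and its Lipschitz constant in the sense of Section 4 is $2\sqrt N$.

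### 2.2 Rounding and Partitions in High Dimension

Kindler et al. [2008] obtain dimension-free noise resistance by rounding with random translates of a compactly supported product density. We borrow this device. Lee and Naor [2005] build Lipschitz partitions of unity from random partitions. Neither work aims at a small number of possible outputs. Licht [2023] studies Lipschitz partitions of unity of multiplicity $N+1$, with constants that grow with $N$.

Vander Woude et al. [2023] study partitions in which small $\ell_\infty$ balls meet few parts. Canonne et al. [2025], Ghentiyala [2025] and Ghentiyala et al. [2026] use rounding to save random bits in differential privacy. In the Euclidean norm, Filtser [2020] and Czumaj et al. [2022] construct partitions into parts of diameter $\ell$ such that every set of diameter $\ell/\Gamma$ meets few parts. The latter bound is $e^{O(N/\Gamma)}\,O(N\log N)$. The factor $N\log N$ is familiar from random coverings [Rogers, 1957].

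Our results differ from the above in three ways.

1. We prove lower bounds on the entropy in terms of Euclidean derivative bounds of every order.
2. We obtain a dimension-free gradient bound together with linear multiplicity. As a by-product, the factor $N\log N$ above can be replaced by $N$ when $\Gamma$ is a large constant times $N$, as far as existence is concerned.
3. We find the cost of higher derivatives, up to constants when $r\ge3$.

To remove the logarithm we use two known ideas. Repairing the small components on which a random construction fails is due to Beck [1991]. Bounding such components by embedded binary trees is the renormalization argument of percolation theory, in the form given by Ráth [2015].

## 3 The Setting

Let $\mathcal D=\{0,\dots,W\}^N$ with $W\ge1$, let $\bar{\mathcal D}=[0,W]^N$, and let $\bar\Pi$ be the nearest-point map onto $\bar{\mathcal D}$. We write $|\cdot|$ for the Euclidean norm.

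A *projection operator* $\Pi$ is a family of continuous weights $\beta_z:\mathbb R^N\to[0,1]$, $z\in\mathcal D$, such that

$$\sum_z\beta_z(\theta)=1,\qquad \beta_z(\theta)=0\ \text{ whenever }\ \|\bar\Pi(\theta)-z\|_\infty\ge1. \tag{1}$$

It outputs $\Pi(\theta)=z$ with probability $\beta_z(\theta)$. Thus each clipped component goes to its floor or ceiling, and grid points are fixed. The weights are defined on all of $\mathbb R^N$ because perturbed iterates can leave the box.

An operator is *componentwise* if the components of $\Pi(\theta)$ are independent and the law of the $i$th depends only on $\theta_i$. The generalized operator is of this type.

If $p_z$ is the transition kernel under configuration $z$, the extended kernel is $p_\theta=\sum_z\beta_z(\theta)p_z$. When the next state depends only on the configuration used, the extended long-run cost is $\bar J(\theta)=\sum_z\beta_z(\theta)J(z)$.

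## 4 Problem Formulation

For an operator with $C^r$ weights, define

$$L_r=\sup_{\theta}\ \sup_{|\eta|=1}\ \sum_z|\partial_\eta^r\beta_z(\theta)|,$$

where $\partial_\eta$ is the derivative in direction $\eta$. This quantity bounds the $r$th directional derivative of $p_\theta$ in total variation norm. It equals the largest $r$th directional derivative of $\sum_z\beta_zJ(z)$ over all $|J|\le1$.

Call $z$ a *candidate* at $\theta$ if $\beta_z(\theta)>0$. We measure randomization in two ways.

- $M(\theta)$ is the number of candidates, that is, the number of configurations on which $p_\theta$ depends.
- $H(\theta)$ is the entropy of $\Pi(\theta)$ in bits. The least expected number of fair bits needed to sample $\Pi(\theta)$ is between $H(\theta)$ and $H(\theta)+2$ [Knuth and Yao, 1976].

Write $M_{\max},H_{\max}$ for the suprema and $\bar M,\bar H$ for the uniform averages over $\bar{\mathcal D}$. Then $H\le\log_2M$, and $\bar H\le\log_2\bar M$ by Jensen's inequality. Componentwise operators give the following baseline.

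**Proposition 1** *Every componentwise $C^1$ operator satisfies*
$$M_{\max}=2^N,\qquad \bar M\ge(1+2/L_1)^N,\qquad \bar H\ge \frac{N}{L_1\ln2}.$$

The next bounds apply to all operators.

**Theorem 2** *Let $\Pi$ be a projection operator.*

*(i) $M_{\max}\ge N+1$ and $H_{\max}\ge\log_2(N+1)$.*

*(ii) If $\Pi$ is $C^1$, then $\bar H\ge\log_2(N/L_1^2)-6$.*

*(iii) If $\Pi$ is $C^r$, then $\bar H\ge\log_2(N^{r/2}/L_r)-(r+2)^2$.*

All proofs are in Appendix A.

## 5 Our Operators

### 5.1 Common Structure

It suffices to work on one cell $Q=[0,1]^N$, with vertex set $V=\{0,1\}^N$ (Lemma 7). Let $v(y)=\sec(2\pi y)$ for $|y|<1/4$. Let $\rho_1$ be the probability density proportional to $e^{-v}$ on this interval and zero elsewhere, and put $\rho(x)=\prod_i\rho_1(x_i)$.

Draw a Poisson process $\{(y_j,u_j)\}$ on $[-\frac14,\frac54]^N\times(0,2\|\rho\|_\infty)$, with intensity $\mu$ equal to $m$ times Lebesgue measure. Label point $j$ by the vertex $z_j\in V$ nearest to $y_j$. This *table* is drawn once and then fixed, so it is part of the definition of the operator.

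Point $j$ is *active* at $\theta\in Q$ if it lies in
$$I_\theta=\{(y,u):u\le\rho(\theta-y)\}.$$
An active point has $\|\theta-z_j\|_\infty\le3/4$. With $d=|\theta-\theta'|$ and $c_0^2=\int (v')^2\rho_1$, we have

$$\mu(I_\theta)=m,\qquad \mu(I_\theta\triangle I_{\theta'})\le c_0md,\qquad \mu(I_\theta\cap I_{\theta'})\le2me^{-2d^2}. \tag{2}$$

The second relation follows from $\int|\partial_\eta\rho|\le c_0$, which holds by Cauchy–Schwarz since the components of $\nabla\ln\rho$ are independent and centred under $\rho$. For the third, split the integral along the bisector of $\theta,\theta'$ and apply Hoeffding's inequality on each side.

Both constructions approximate a uniform choice among the active points. Individual weights change quickly, but in different directions, so their total change in any one direction is small.

### 5.2 Operators with a Gradient Bound

With $m=O(N)$, the table may have defects. We show that they can be confined to components of polylogarithmic diameter, and repair these with fresh tables. The defects that remain are small enough for componentwise rounding. Thinning the table then handles larger gradient bounds.

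**Theorem 3** *There is an absolute constant $C$ with the following property. For all $N,W$, all $\Lambda\ge C$ and every probability measure $\nu$ on $\bar{\mathcal D}$, some $C^\infty$ projection operator satisfies*
$$L_1\le\Lambda,\qquad M_{\max}\le CN,\qquad \int M\,d\nu\le C(1+N/\Lambda^2).$$

### 5.3 Operators with Higher Derivative Bounds

Here we use a larger table, and fade each point in and out smoothly.

**Theorem 4** *For each $r\ge2$ there is a constant $C_r$ such that, for all $N\ge2$ and all $W$, some $C^\infty$ projection operator satisfies $L_1,\dots,L_r\le C_r$ and*
$$M_{\max}\le\begin{cases}C_2N\ln^5N,&r=2,\\ C_rN^{r/2},&r\ge3.\end{cases}$$

## 6 Comparison of the Bounds

Theorems 2(ii) and 3, with $\nu$ uniform, answer the first question of Section 1.

**Corollary 5** *Let $\Lambda\ge C$. Among $C^1$ operators with $L_1\le\Lambda$, uniformly in $N$, $W$ and $\Lambda$,*
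$$\inf\bar H=\log_2(1+N/\Lambda^2)+O(1),\qquad \inf\bar M=\Theta(1+N/\Lambda^2).$$

Table 1 collects the consequences for the second question.

Table 1: Least randomization when $L_1,\dots,L_r$ are at most a sufficiently large constant depending only on $r$.

| Operators | $M_{\max}$ | $\bar H$ and $H_{\max}$ |
|---|---|---|
| Componentwise | $2^N$ | $\Omega(N)$ |
| All, $r=1$ | $\Theta(N)$ | $\log_2N+O(1)$ |
| All, $r=2$ | between $N+1$ and $O(N\log^5N)$ | $\log_2N+O(\log\log N)$ |
| All, fixed $r\ge3$ | $\Theta(N^{r/2})$ | $\frac r2\log_2N+O(1)$ |

The construction also gives the partition mentioned in Section 2.

**Corollary 6** *There are absolute constants $c,C>0$ such that $\mathbb R^N$ has a partition into sets of diameter at most $2\sqrt N$, in which every set of diameter at most $c/\sqrt N$ meets at most $CN$ parts.*

## 7 Conclusions

The exchange between smoothness and randomization made by the generalized projection operator can be improved exponentially, and Corollary 5 gives the limit of the improvement for gradient bounds. The gain comes from rounding the components jointly.

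Our tables are exponentially large and our constants are not optimized. We make no claim about running times or about convergence rates of the staffing algorithms. Finding explicit operators with the same guarantees is one direction for future work. Another is to close the logarithmic gap for $r=2$.

## A Appendix: Analysis

The letters $c,C$ denote positive constants whose values may change. They are absolute, except that they may depend on the order of differentiation. Balls $B(x,R)$ are closed. Besides the inequalities of Hoeffding, Chernoff and Khintchine, we use the following standard facts.

- *Lebesgue's covering theorem* [Hurewicz and Wallman, 1941]. If finitely many relatively open sets cover $Q$ and none meets two opposite faces, then some point lies in $N+1$ of them.
- *Kirszbraun's theorem* [1934]. A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant.
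- *The exponential formula.* For a Poisson process $\{\omega_j\}$ of finite intensity $\mu$ and bounded $f$, $\mathbb E\exp\sum_jf(\omega_j)=\exp\int(e^f-1)\,d\mu$.
- *Packing.* A $\delta$-separated subset of a ball of radius $R$ in $\mathbb R^N$ has at most $(1+2R/\delta)^N$ points.

### A.1 Lower Bounds

**Proof of Proposition 1:** Fix a component and a unit interval between consecutive integers. The probability $g$ of rounding up goes from $0$ to $1$, and $2|g'|\le L_1$. Hence $\{0<g<1\}$ is nonempty and has length at least $2/L_1$. With $h_2$ the binary entropy,
$$\int h_2(g)\ge\frac2{L_1}\int h_2(g)|g'|\ge\frac2{L_1}\int_0^1h_2=\frac1{L_1\ln2}.$$
Candidate counts multiply over the components, and entropies add. ■

**Proof of Theorem 2:** (i) On $Q$, only the weights with $z\in V$ can be positive. Let $\beta^*(\theta)$ be the $(N+1)$st largest of them. The sets $\{\beta_z>\beta^*\}$ are relatively open, and each point lies in at most $N$ of them. By (1), none meets two opposite faces. By Lebesgue's theorem, some point is uncovered. There the $N+1$ largest weights are equal, so every weight is at most $1/(N+1)$.

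For the other parts, take $\theta$ uniform on $\bar{\mathcal D}$ and put $P=\beta_{\Pi(\theta)}(\theta)$, so that $\bar H=\mathbb E\log_2(1/P)$. If $\Pr(P\ge t)\le(t_0/t)^{1/k}$ for all $t>0$, then $\mathbb E\ln(P/t_0)\le k$, and so

$$\bar H\ge\log_2(1/t_0)-k\log_2e. \tag{3}$$

(ii) Let $f_z=(\beta_z-t/2)^+$. On each face $\theta_i\in\{0,W\}$ of the box, either $\theta_i=z_i$ or $f_z=0$. The divergence theorem for the Lipschitz field $f_z(\theta)(\theta-z)$ therefore gives
$$N\int_{\bar{\mathcal D}}f_z=-\int_{\bar{\mathcal D}}\langle\nabla f_z,\theta-z\rangle\le\sqrt N\int_{\bar{\mathcal D}}|\nabla f_z|.$$
For every choice of signs, $|\sum_z\pm\nabla\beta_z|\le L_1$. Averaging the square over the signs gives $\sum_z|\nabla\beta_z|^2\le L_1^2$. At most $2/t$ weights exceed $t/2$, so $\sum_z|\nabla f_z|\le L_1\sqrt{2/t}$ almost everywhere. Hence
$$\Pr(P\ge t)\le2\,\mathbb E\sum_zf_z(\theta)\le\Big(\frac{8L_1^2}{Nt}\Big)^{1/2}.$$
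Now apply (3) with $k=2$.

(iii) We may assume $L_r<\infty$. Also $L_r>0$, because the weights are bounded and not constant. Choose $s>0$ with $L_r(s\sqrt N)^r=t/2$.

Let $\theta\in\bar{\mathcal D}$ have $\beta_z(\theta)\ge t$. The $r$th finite difference of $\beta_z$ at $\theta$ with step $s(\theta-z)$ is at most $t/2$ in absolute value. Thus
$$\tfrac12\beta_z(\theta)\le\sum_{k=1}^r\binom rk\beta_z\big(z+(1+ks)(\theta-z)\big).$$
If one of these dilated points leaves the box through a face, then $z$ is not on that face, and $\beta_z$ vanishes at that point by (1). Integrating over $\{\beta_z\ge t\}$, changing variables and summing over $z$ now gives
$$\Pr(P\ge t)\le\frac{2^{r+1}}{(1+s)^N}\le\frac{2^{r+1}}{Ns}=\Big(\frac{2^{r(r+1)+1}L_r}{N^{r/2}\,t}\Big)^{1/r}.$$
Apply (3) with $k=r$. ■

### A.2 Reduction to One Cell

Fix a smooth $\sigma:\mathbb R\to[0,1]$ that equals $n\bmod2$ within distance $1/4$ of each integer $n\in[0,W]$ and is constant on each half-line outside $[0,W]$. Its derivatives can be bounded independently of $W$. We apply $\sigma$ to vectors componentwise.

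**Lemma 7** *Let $(b_z)_{z\in V}$ be smooth near $Q$. Suppose that on $Q$ they form a probability vector, that $b_z(x)=0$ when $\|x-z\|_\infty=1$, and that $\sum_z|\partial_\eta^kb_z|\le A$ for $1\le k\le r$ and $|\eta|=1$. Then there is a $C^\infty$ operator with $L_1,\dots,L_r\le CA$, for which $M(\theta)$ is the number of positive entries of $b(\sigma(\theta))$.*

Proof: Put
$$\beta_z(\theta)=b_{z\bmod2}(\sigma(\theta))\,\mathbf 1\{\|\bar\Pi(\theta)-z\|_\infty<1\}.$$
A non-integer component of $\bar\Pi(\theta)$ has one admissible neighbour of each parity. An integer component admits only itself, and the other parity then has weight zero. So the positive weights are exactly those of $b(\sigma(\theta))$.

If $\|\bar\Pi(\theta)-z\|_\infty=1$, the first factor vanishes on a neighbourhood of $\theta$. Hence $\beta$ is smooth, and is locally a relabelling of $b\circ\sigma$. All derivatives of $t\mapsto\sigma(\theta+t\eta)$ of orders $1,\dots,r$ have Euclidean norm at most $C$. The chain rule and polarization give the derivative bounds. ■

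### A.3 The Gradient Bound

It is convenient to work with square roots of weights. A *partial amplitude* on $X\subset Q$ is a map $a:X\to[0,\infty)^V$ such that $|a|\le1$, and $a_z(\theta)=0$ when $\|\theta-z\|_\infty=1$. It is an *amplitude* if $|a|\equiv1$. It has *type* $(M,L)$ if it is $L$-Lipschitz in the Euclidean norms and has at most $M$ nonzero entries at each point.

**Lemma 8** *Let $a$ be an $L'$-Lipschitz partial amplitude on $X$, and let $\psi$ be an $L$-Lipschitz amplitude on $\{|a|<1\}$. Then there is a $\sqrt2(2L'+L)$-Lipschitz amplitude on $X$ whose nonzero entries are those of $a$, together with those of $\psi$ where $|a|<1$.*

Proof: The map $b=(1-|a|)\psi$, extended by zero, is $(L'+L)$-Lipschitz. The vector with entries $(a_z^2+b_z^2)^{1/2}$ is therefore $(2L'+L)$-Lipschitz. Its norm is at least $1/\sqrt2$, and normalization is $\sqrt2$-Lipschitz on such vectors. ■

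On small sets, componentwise rounding is good enough.

**Lemma 9** *Every $X\subset Q$ of diameter at most $\Delta$ has an amplitude of type $(2^{64\Delta^2},4\pi)$.*

Proof: Fix $x\in X$. For each $i$, choose one of the intervals $[\frac14,\frac38]$ and $[\frac58,\frac34]$ at distance at least $1/8$ from $x_i$. Let $\alpha_i(\theta_i)$ increase linearly from $0$ to $\pi/2$ across this interval, and be constant on either side.

Take $\psi=\bigotimes_i(\cos\alpha_i,\sin\alpha_i)$. Its partial derivatives with respect to the $\alpha_i$ are orthonormal, so $\psi$ is $4\pi$-Lipschitz. At any $\theta\in X$, at most $64\Delta^2$ components lie in their chosen intervals. ■

The next lemma is the main step. Put $\Gamma(\Delta)=200\ln^4(3+\Delta)$.

**Lemma 10** *Let $m=C_0N$ for a sufficiently large absolute constant $C_0$, and let $X\subset Q$ have diameter at most $\Delta$. The table determines a $C\sqrt m$-Lipschitz map $\varphi=(\varphi_j)$ on $X$, with entries in $[0,1]$. At most $8m$ entries are nonzero at each point, and $\varphi_j(\theta)=0$ when $\|\theta-z_j\|_\infty=1$. The defect set $X_0=\{\theta\in X:|\varphi(\theta)|^2<m/4\}$ satisfies:*

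*(a) $\Pr(\theta\in X_0)\le e^{-N}$ for each $\theta\in X$;*

*(b) with positive probability, $X_0$ is a union of sets of diameter at most $\Gamma(\Delta)$ at mutual distance at least $2$.*

Proof: *Step 1: the map.* Let $\delta=1/(64(c_0+4))$, and let $Y$ be a maximal $\delta$-separated subset of $X$. Write $\#E$ for the number of table points in $E$. Call $x\in Y$ *good* if
$$|\#(I_x\cap I_{x'})-\mu(I_x\cap I_{x'})|\le\delta m\quad\text{for all }x'\in Y\cap B(x,1),$$
including $x'=x$, and *bad* otherwise.

For good $x$, let $\Phi(x)$ be the indicator vector of the points active at $x$. Then $(1-\delta)m\le|\Phi(x)|^2\le2m$. For good $x,x'$ at distance $d\in[\delta,1]$, (2) gives
$$|\Phi(x)-\Phi(x')|^2\le m(c_0d+4\delta)\le(c_0+4)md^2/\delta.$$
For $d>1$ the left side is at most $4m$, so the final bound holds again. Thus $\Phi$ is Lipschitz with constant $\sqrt m/(8\delta)$.

Extend $\Phi$ by Kirszbraun's theorem, and project its values onto the ball of radius $\sqrt{2m}$. Take $\Phi=0$ if no point is good. The input to the extension has only countably many possible values, and we fix one extension for each, so measurability is not an issue. Define
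$$\varphi_j(\theta)=\min\{1,(2\Phi_j(\theta)-1)^+\}\cdot\min\{1,\,8(1-\|\theta-z_j\|_\infty)\}.$$
The first factor is nonzero for at most $8m$ indices, and the second is $8$-Lipschitz. So $\varphi$ has all the deterministic properties claimed.

Suppose $\theta$ is within $\delta$ of a good $x$. For every $j$ active at $x$, the second factor equals $1$, and $|\varphi_j(\theta)-1|\le2|\Phi_j(\theta)-\Phi_j(x)|$. Hence
$$|\varphi(\theta)|\ge\sqrt{(1-\delta)m}-\sqrt m/4\ge\sqrt m/2.$$
So every net point within $\delta$ of a point of $X_0$ is bad.

*Step 2: spread-out points are rarely all bad.* Call $(x_1,\dots,x_K)\in Y^K$ *spread* if $|x_k-x_l|\ge|k-l|$ for all $k,l$. Fix such a tuple, sets $E_k\subset I_{x_k}$ and signs $s_k$. Put $f=\sum_ks_k\mathbf 1_{E_k}$.

If $k\le l$ are the first and last indices of the sets containing a given point, then $|f|\le l-k+1$ there. By (2),
$$\int_{f\ne0}e^{|f|}d\mu\le\sum_{k\le l}e^{l-k+1}\cdot2me^{-2(l-k)}\le9mK.$$
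For $0<\lambda\le1$ we have $e^{\lambda f}-1-\lambda f\le\lambda^2e^{|f|}\mathbf 1_{f\ne0}$. The exponential formula with $\lambda=\delta/18$ gives
$$\Pr\Big(\sum_ks_k(\#E_k-\mu(E_k))>\delta mK\Big)\le e^{-\delta^2mK/36}.$$
There are at most $2(1+2/\delta)^N$ choices of a neighbour and a sign that can witness the badness of each $x_k$. Put $C_1=65^2(1+6/\delta)$. For $C_0$ large, a union bound gives

$$\Pr(x_1,\dots,x_K\text{ are all bad})\le(eC_1)^{-NK}. \tag{4}$$

The case $K=1$ proves (a).

*Step 3: long bad paths contain spread tuples.* Let $R_n=3\cdot16^n$, and let $Z_n$ be a maximal $R_n$-separated subset of $\mathbb R^N$. For $w\in Z_n$ define a family $\mathcal F_n(w)$ of $2^n$-tuples as follows.

- $\mathcal F_0(w)$ consists of the single points of $Y\cap B(w,R_0)$.
- $\mathcal F_{n+1}(w)$ consists of the concatenations of a member of $\mathcal F_n(w')$ with a member of $\mathcal F_n(w'')$, where $w',w''\in Z_n\cap B(w,32R_n)$ and $|w'-w''|\ge7R_n$.

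By induction, tuples in $\mathcal F_n(w)$ lie in $B(w,3R_n)$. The two halves of a concatenation are thus at distance at least $R_n\ge2^{n+1}$, so all these tuples are spread. The largest family size $f_n$ satisfies $f_0\le(1+6/\delta)^N$ and $f_{n+1}\le65^{2N}f_n^2$. Hence $f_n\le C_1^{N2^n}$.

A *bad path* is a sequence of bad points with steps of length at most $3$. We claim that if a bad path starts in $B(w,R_n)$ and ends outside $B(w,2R_n)$, with $w\in Z_n$, then some tuple in $\mathcal F_n(w)$ is entirely bad.

For $n=0$, take the starting point. For the step from $n$ to $n+1$, let $x'$ be the starting point and let $x''$ be the first point at distance at least $25R_n$ from $w$. Choose $w',w''\in Z_n$ within $R_n$ of $x',x''$. Then
$$|w'-w|\le17R_n,\qquad 24R_n\le|w''-w|\le27R_n,$$
so $|w'-w''|\ge7R_n$. The path ends more than $32R_n$ from $w$, hence more than $2R_n$ from both $w'$ and $w''$. Applying the induction hypothesis at $w'$ and at $w''$ proves the claim.

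*Step 4: conclusion.* Let $K=2^n$ be the least power of two exceeding $\ln(3+\Delta)$. At most $(3+\Delta)^N$ points of $Z_n$ lie within $R_n$ of $X$. By (4), the probability that a path as in the claim exists for any of them is at most $(3+\Delta)^Ne^{-NK}<1$.

If no such path exists, each class of bad points connected by bad paths has diameter at most
$$4R_n=12K^4\le192\ln^4(3+\Delta).$$
Different classes are more than $3$ apart, and $X_0$ lies in their $\delta$-neighbourhoods. This proves (b). ■

For $s>0$, define a partial amplitude $[\varphi]_s$ with entries
$$([\varphi]_s)_z=\frac{\big(\sum_{j:z_j=z}\varphi_j^2\big)^{1/2}}{\max\{\sqrt s,|\varphi|\}}.$$
It is obtained by grouping entries, scaling by $s^{-1/2}$ and projecting onto the unit ball. So it is $s^{-1/2}$-Lipschitz as a function of $\varphi$, and it has norm one exactly when $|\varphi|^2\ge s$.

**Lemma 11** *The cell $Q$ has an amplitude of type $(CN,C)$.*

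Proof: Suppose that every subset of $Q$ of diameter at most $\Gamma(\Delta)$ has an amplitude of type $(M,L)$, with $L\ge1$. Let $X$ have diameter at most $\Delta$, and choose a table satisfying Lemma 10(b). The pieces of $X_0$ are at least $2$ apart, so their amplitudes combine into one of type $(M,L)$ on $X_0$. Lemma 8 with $a=[\varphi]_{m/4}$ gives an amplitude on $X$ of type $(M+8m,\sqrt2L+C)$.

Start from Lemma 9 with diameter $\Delta_2=\Gamma(\Gamma(\sqrt N))$, and apply this implication twice. As $N\to\infty$ we have $\Delta_2=O((\ln\ln N)^4)$. Hence $2^{64\Delta_2^2}\le CN$ for all $N$. ■

**Proof of Theorem 3:** Take the random map $\varphi$ of Lemma 10 with $X=Q$. Fix $p_0=4^{-l}$ with $l\ge0$. For each $p\in\{p_0,4p_0,\dots,1\}$, form $\varphi^p$ by keeping each index $j$ with probability $p$, all choices being independent. Put $a^p=[\varphi^p]_{pm/8}$. This partial amplitude is always $C/\sqrt p$-Lipschitz.

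Let $\psi^4$ be the amplitude of Lemma 11. For $p=1,\frac14,\dots,p_0$, obtain $\psi^p$ from $a^p$ and $\psi^{4p}$ by Lemma 8. The Lipschitz constants satisfy $\ell_p\le C/\sqrt p+\sqrt2\,\ell_{4p}$. Since $\sqrt2<\sqrt4$, it follows that $\ell_{p_0}\le C/\sqrt{p_0}$. Every nonzero entry of $\psi^{p_0}$ comes from $\varphi$ or from $\psi^4$, so there are at most $CN$ of them at each point.

Fix $\theta\in Q$. Let $n_p$ be the number of nonzero entries of $\varphi^p(\theta)$, and $n_4$ that of $\psi^4(\theta)$. The number of nonzero entries of $\psi^{p_0}(\theta)$ is at most
$$n_{p_0}+\sum_{p_0\le p\le1}n_{4p}\,\mathbf 1\{|a^p(\theta)|<1\}.$$
Given the table, the two factors in each summand are independent, and $n_{4p}$ has mean at most $Cpm$. If $\theta\notin X_0$, then $|\varphi^p(\theta)|^2$ is a sum of independent $[0,1]$-valued variables with total mean at least $pm/4$. By Chernoff's inequality, it is below $pm/8$ with probability at most $e^{-pm/32}$. With Lemma 10(a), the expected count is at most
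$$8p_0m+C\sum_ppm\,(e^{-N}+e^{-pm/32})\le C(1+p_0N).$$
Fix a realization for which the count, averaged under the image of $\nu$ by $\sigma$, obeys this bound.

The weights $(\psi_z^{p_0})^2$ are $2\ell_{p_0}$-Lipschitz into $\ell_1$. We now smooth them without adding candidates. Put $\epsilon=2^{-N-2}$. Extend the weights to $\mathbb R^N$ by clipping the argument, and mollify them so that each changes by less than $\epsilon$. Apply to each a smooth function $q$ with $q=0$ on $[0,\epsilon]$, $0\le q'\le1$ and $q(t)\ge t-2\epsilon$. Weights that were zero are zero again, and the total is at least $1/2$. Normalizing multiplies the Lipschitz constant by at most $4$.

Lemma 7 now gives an operator with $L_1\le C'/\sqrt{p_0}$, for an absolute constant $C'$. For $\Lambda\ge C'$, choose the least $p_0$ with $C'/\sqrt{p_0}\le\Lambda$. Then $p_0\le4C'^2/\Lambda^2$, as required. ■

**Proof of Corollary 6:** Reflect the amplitude of Lemma 11, together with its labels, across the integer hyperplanes. The copies agree on common faces, since labels off a face have zero amplitude on it. This gives a $C$-Lipschitz unit vector $(\psi_z)_{z\in\mathbb Z^N}$ on $\mathbb R^N$. It has at most $CN$ nonzero entries at each $\theta$, all with $\|\theta-z\|_\infty<1$.

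Assign each point to a label with the largest entry. The parts have diameter at most $2\sqrt N$. The largest entry is at least $(CN)^{-1/2}$, so it stays positive within distance $c/\sqrt N$. Hence every part meeting $B(\theta,c/\sqrt N)$ has a label with $\psi_z(\theta)>0$. ■

### A.4 Higher Derivatives

**Proof of Theorem 4:** We may assume that $N$ is large in terms of $r$. For smaller $N$, use a fixed smooth componentwise operator and enlarge $C_r$. With a large constant $C_*$, take
$$m=C_*N\ln^5N\quad(r=2),\qquad m=C_*N^{r/2}\quad(r\ge3).$$
We use repeatedly that $v\ge1$ and $|v^{(k)}|\le Cv^{k+1}$. Expectations over $x$ are taken under $\rho$.

*Step 1: the weights.* On $(-\frac14,\frac14)^N$, put $U(x)=N^{-1}\sum_ie^{v(x_i)/2}$. Let $A=4\,\mathbb EU$, which is a finite absolute constant, and let $S=\{U\le2A+2\}$. On $S$,

$$\max_iv(x_i)\le C\ln N,\qquad \sum_iv(x_i)^{24}\le CN. \tag{5}$$

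Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $x^j=\theta-y_j$, define
$$w_j(\theta)=\chi\big(\ln(\rho(x^j)/u_j)\big)\,\chi\big(A+1-U(x^j)\big),$$
and set $w_j=0$ where $\rho(x^j)=0$. This function is smooth. Call $j$ *live* at $\theta$ if it is active and $U(x^j)\le A+1$. If $j$ is not live, $w_j$ vanishes near $\theta$.

For a unit vector $\eta$, put
$$G(x,\eta)=\sum_iv'(x_i)\eta_i,\qquad T(x,\eta)=\Big(\sum_iv(x_i)^4\eta_i^2\Big)^{1/2}\ge1.$$
We have $\partial_\eta\ln\rho=-G$, and $|\partial_\eta^k\ln\rho|\le CT^k$ for $k\ge2$. For $k\ge1$,
$$|\partial^k_\eta U|\le CU\max_i(v(x_i)^2|\eta_i|)^k\le CUT^k.$$
By the chain rule, $|\partial_\eta^kw_j|\le C(|G|+T)^r$ for $0\le k\le r$, with $G,T$ evaluated at $(x^j,\eta)$.

It therefore suffices to find a table such that, for all $\theta\in Q$ and all unit $\eta$,

$$\sum_jw_j(\theta)\ge cm,\qquad \sum_{j\text{ live}}(|G|+T)^r\le Cm. \tag{6}$$

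Indeed, put $b_z=\sum_{j:z_j=z}w_j/\sum_jw_j$. By (6) and the Leibniz rule, $\sum_z|\partial_\eta^kb_z|\le C$ for $k\le r$. Since $T\ge1$, at most $Cm$ points are live, and their labels are within $3/4$ of $\theta$ in $\ell_\infty$. Lemma 7 then finishes the proof.

*Step 2: a fine net.* Take $1/N$-nets of $Q$ and of the unit sphere. They give at most $e^{CN\ln N}$ pairs $(\theta_0,\eta_0)$. Move a point $x\in S$ and a unit vector $\eta$ by at most $1/N$ each. By (5) and the identity $1/v(y)=\cos2\pi y$, each $v(x_i)$ changes by at most $C\ln^2N$ times the change in $x_i$. For large $N$, therefore, $\rho$ and $U$ change by a factor of at most $2$. Similarly, $G$ and $T$ change by at most $1$.

Consider the table points with $U(\theta_0-y_j)\le A/2$ and $u_j\le\rho(\theta_0-y_j)/(2e)$. They have $w_j(\theta)=1$ whenever $|\theta-\theta_0|\le1/N$. By Markov's inequality, their number is Poisson with mean at least $m/(4e)$. Chernoff's inequality and a union bound give the first part of (6) with probability $1-o(1)$.

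*Step 3: moderate values of $G$.* If $r\ge3$, let $\gamma=\sqrt N/\ln^5N$. If $r=2$, let $\gamma=\infty$ and read $\gamma^{r-2}$ as $1$. Put
$$F=(\min\{|G|,\gamma\}+T)^r,\qquad \lambda=\frac{c_1}{\gamma^{r-2}\ln^4N}.$$
On $S$ we have $T\le C\ln^2N$, and so $\lambda F\le Cc_1(1+G^2/\ln^4N)$.

The values $|x_i|$ determine $T$ and membership in $S$. Given these values, $G$ is a Rademacher sum of variance at most $CT^2$. Hence $\mathbb E[e^{2\lambda F}\mathbf 1_S]\le C$ for a small constant $c_1$. By the inequalities of Khintchine and Jensen,
$$\mathbb EF^2\le C\,\mathbb ET^{2r}\le C\,\mathbb Ev(x_1)^{4r}\le C.$$
Using $e^t-1\le te^t$ and Cauchy–Schwarz, we obtain $\mathbb E[(e^{\lambda F}-1)\mathbf 1_S]\le C\lambda$.

For a net pair, let $\Sigma$ be the sum of $F(\theta_0-y_j,\eta_0)$ over the points with $\theta_0-y_j\in S$ and $u_j\le2\rho(\theta_0-y_j)$. The exponential formula gives $\mathbb Ee^{\lambda\Sigma}\le e^{C\lambda m}$. Hence
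$$\Pr(\Sigma>(C+1)m)\le e^{-\lambda m}\le e^{-c_1C_*N\ln N}.$$
For large $C_*$, the union over all net pairs has probability $o(1)$. By Step 2, each point live at $\theta$ is counted at a nearby net pair, with $F$ changed by a factor of at most $3^r$. So $\sum_{j\text{ live}}F\le Cm$ for all $\theta,\eta$, with probability $1-o(1)$. This proves (6) for $r=2$.

*Step 4: large values of $G$, for $r\ge3$.* Let $\tau\in[\frac12\ln^{-5}N,1]$ be a power of two. We claim that, with probability at least $1-e^{-N}$,

$$\#\{j\text{ live at }\theta:\ |G(x^j,\eta)|>\tau\sqrt N\}\le C\tau^{-5/2}\quad\text{for all }\theta,\eta. \tag{7}$$

Let $s=C'\tau^{-1/10}$ and $g(y)=v'(y)\chi(s+1-v(y))$, extended by zero and applied to vectors componentwise. The function $g$ is odd, with $|g|\le Cs^2$ and $|g'|\le Cs^4$. If $C'$ is large, (5) gives, on $S$,
$$\sum_i(v'(x_i)-g(x_i))^2\le Cs^{-20}\sum_iv(x_i)^{24}\le\tau^2N/16.$$

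Let $\kappa=c'\tau^3$ with $c'$ small. Take a $\kappa$-net of $Q$ in $\ell_\infty$ and a Euclidean $\kappa$-net of the unit sphere. These give only $(C/\kappa)^{2N}$ pairs. Passing from $(\theta,\eta)$ to a nearby pair $(\theta_0,\eta_0)$ changes $\langle g(\theta-y_j),\eta\rangle$ by at most $Cs^4\kappa\sqrt N\le\tau\sqrt N/4$. So a point counted in (7) satisfies
$$|\langle g(\theta_0-y_j),\eta_0\rangle|>\tau\sqrt N/2,\qquad u_j\le\prod_i\rho^+\big((\theta_0-y_j)_i\big),$$
where $\rho^+(y)=\sup_{|y'-y|\le\kappa}\rho_1(y')$.

The function $\rho^+$ is even and has integral at most $1+C\kappa$. Apply Hoeffding's inequality under its normalized product. The set of $(y,u)$ satisfying both conditions has $\mu$-measure at most
$$2m(1+C\kappa)^Ne^{-c\tau^2N/s^4}\le e^{-c\tau^{12/5}N},$$
provided that $c'$ is small and $N$ is large.

A Poisson variable of mean $t$ is at least $k$ with probability at most $t^k$. With $k=\lceil C''\tau^{-5/2}\rceil$, the probability that (7) fails is thus at most
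$$(C/\kappa)^{2N}\exp(-cC''\tau^{-1/10}N).$$
This is at most $e^{-N}$ for a large constant $C''$, because $\ln(C/\kappa)\le C\tau^{-1/10}$. The claim follows.

With probability $1-o(1)$, (7) holds for all $O(\ln\ln N)$ values of $\tau$. Live points have $|G|\le C\sqrt N$ by (5). Summing over dyadic ranges gives
$$\sum_{j\text{ live}}|G|^r\mathbf 1\{|G|>\gamma\}\le CN^{r/2}\sum_\tau\tau^{r-5/2}\le CN^{r/2}.$$
Finally, $(|G|+T)^r\le C(F+|G|^r\mathbf 1\{|G|>\gamma\})$. Together with Step 3, this proves (6). ■
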